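# SHARP CONVERGENCE RESULTS FOR ACCELERATED TRUST-REGION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An accelerated trust-region method may replace its trial point by any point, however distant, that achieves a fixed fraction of the same decrease. Absil and Gallivan proved that the gradient norms of such a method have lower limit zero, and asked whether they tend to zero. We show that they need not, even for a smooth function of one variable, with exact Hessians, exact subproblem solutions, and no move after a rejected step. We then prove three sharp results on Riemannian manifolds, under the usual assumptions of Lipschitz-type smoothness, a cost bounded below, bounded model Hessians, and Cauchy decrease. First, if steps reach the boundary of sufficiently small trust regions, then the gradient norm is $o(k^{-1/2})$ along a set of iterations of lower density at least $1/3$, and $1/3$ is optimal. Second, if the acceptance threshold is positive and rejected iterations do not move, then a nonstationary point $p$ is a limit point of some run if and only if $\|\operatorname{grad} f(x)\|/(f(x)-f(p))$ fails to tend to infinity as $f(x)\downarrow f(p)$. Third, if both conditions on the method hold and the gradient norm is uniformly continuous, then the gradients tend to zero whenever each move is bounded by a Dini modulus of the trial step length. Among concave moduli, the Dini condition is necessary.

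**Key words.** trust region, acceleration, global convergence, Riemannian optimization, Kurdyka–Łojasiewicz inequality, Dini condition

**AMS subject classifications.** 65K05, 65B99, 90C26, 90C30

## 1. Introduction

Consider a trust-region method for minimizing a function $f$ on a Riemannian manifold. At the iterate $x_k$, it computes a step $\eta_k$, evaluates $f$ at the resulting trial point, and updates its radius. Suppose that $x_{k+1}$ is then supplied by another procedure, of which we know only that it decreases $f$ comparably. The radius that was adapted to $x_k$ is now used at a point that may be far away. We ask how much of the classical conclusion $\operatorname{grad} f(x_k)\to0$ survives.

Absil and Gallivan [2] introduced this scheme to analyze subspace and hybrid methods, notably eigenvalue solvers. Their Theorem 5.2 states that $\liminf_k\|\operatorname{grad} f(x_k)\|=0$. They left open whether the lower limit can be replaced by a limit, as it can without acceleration [1, 7]. Their Theorem 5.3 asserts the stronger conclusion under the restriction

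$$\operatorname{dist}(x_k,x_{k+1})\le \|\eta_k\|/\mu\qquad\text{for some }\mu>0\text{ and all }k. \tag{1}$$

We answer the question in the negative and establish what holds instead. All results assume the hypotheses of [2, Theorem 5.2], recalled in section 2.

Suppose first that the step lies on the boundary of the trust region whenever the radius is small relative to the gradient. Exact solves, Cauchy steps, and truncated conjugate gradients (CG) all have this property. Then, with no restriction on the length of the moves, $\|\operatorname{grad} f(x_k)\|=o(k^{-1/2})$ along a set of indices of lower density at least $1/3$ (Theorem 3.1). On the other two thirds of the iterations the gradient norm can equal one, even for a $C^\infty$ function on $\mathbb R$ with exact Hessians and exact solves (Theorem 3.2).

Suppose next that the acceptance threshold is positive and rejected iterations do not move, or alternatively that the steps satisfy a strong descent condition. We determine exactly which nonstationary points can be limit points (Theorems 4.1 and 4.2). The criterion involves only $f$. In particular, (1) can be dropped for analytic, Kurdyka–Łojasiewicz, and Euclidean convex functions with compact sublevel sets. Some hypothesis on the method is needed here: without one, a single saddle point allows nonconvergence, even under (1) (Proposition 4.4). Thus [2, Theorem 5.3] also needs an additional hypothesis.

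Finally, under the boundary condition and the above rule for rejected iterations, and for a uniformly continuous gradient norm, the right-hand side of (1) can be replaced by $\omega(\|\eta_k\|)$ for any nondecreasing $\omega$ with $\int_0^1\omega(s)s^{-1}ds<\infty$. Every concave modulus that violates this condition admits a smooth counterexample (Theorems 5.1 and 5.2).

The closest earlier work is that on the two-step methods of Conn, Vicente, and Visweswariah [8] and on the "magical steps" of [7, section 10.4]. There, as in (1), convergence of the whole gradient sequence rests on control of the length of the extra step. Yuan [19] showed that a method that accepts every decreasing step can cycle near three points, two of them nonstationary. Since the scheme of [2] allows such moves, his example already points to one way of failing, and Proposition 4.4 follows its period-three pattern. Our other counterexamples have a different cause: they move only after very successful steps, but with a radius that has collapsed elsewhere.

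Without acceleration, the smallest of the first $k$ gradient norms is known to be $O(k^{-1/2})$ on manifolds [5] and $o(k^{-1/2})$ in $\mathbb R^d$ [11]; see [16] for a recent account covering many radius rules. Theorem 3.1 gives the latter rate for an optimal proportion of the iterates of the accelerated method. Its proof adapts the counting of radius increases and decreases used by Powell [15] and in the analysis of methods with random models [6, 10]. Łojasiewicz inequalities were applied to nonaccelerated trust-region methods in [3, 14]. A different approach is to change the algorithm by making the radius proportional to the current gradient norm [9]. This yields square-summable gradients [17, Corollary 3.3], and it underlies the method of [13], which also allows the iterates to be modified. We keep the classical radius rule.

Section 2 fixes the algorithm and the assumptions. Sections 3, 4, and 5 treat the three results in turn, each with the examples that show its sharpness. Section 6 contains applications, and section 7 some closing comments.

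## 2. Preliminaries

**2.1. The algorithm.** Let $M$ be a connected Riemannian manifold of finite dimension $d$. Let $R:TM\to M$ be a retraction, so that $R$ is $C^1$, $R_x(0)=x$, and $\mathrm DR_x(0)=\mathrm{id}$. On $\mathbb R^d$ we use $R_x(\xi)=x+\xi$. Write $g_k=\operatorname{grad} f(x_k)$ and

$$m_k(\eta)=f(x_k)+\langle g_k,\eta\rangle+\tfrac12\langle H_k\eta,\eta\rangle,$$

where $H_k$ is a symmetric operator on $T_{x_k}M$. The following is [2, Algorithm 2].

**Algorithm 1. Accelerated trust region.**

*Data:* $x_0\in M$, $0<\Delta_0<\bar\Delta$, $\rho'\in[0,\frac14)$, $c\in(0,1]$. For $k=0,1,2,\dots$:

1. Choose $H_k$ and a step $\eta_k$ with $\|\eta_k\|\le\Delta_k$.
2. Set $\pi_k=m_k(0)-m_k(\eta_k)$ and $\rho_k=\big(f(x_k)-f(R_{x_k}(\eta_k))\big)/\pi_k$.
3. If $\rho_k<\frac14$, set $\Delta_{k+1}=\Delta_k/4$. If $\rho_k>\frac34$ and $\|\eta_k\|=\Delta_k$, set $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$. Otherwise set $\Delta_{k+1}=\Delta_k$.
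4. If $\rho_k>\rho'$ (the iteration is *accepted*), choose any $x_{k+1}$ with $f(x_k)-f(x_{k+1})\ge c\rho_k\pi_k$. Otherwise (it is *rejected*), choose any $x_{k+1}$ with $f(x_{k+1})\le f(x_k)$.

We call $R_{x_k}(\eta_k)$ the trial point and its cost the trial value. All our counterexamples have $c=1$, so they are valid for every smaller $c$.

**2.2. Assumptions.** Two assumptions are in force throughout.

**(A1)** The function $f$ is $C^1$ and bounded below, and there are $L,\delta>0$ such that

$$|f(R_x(\xi))-f(x)-\langle\operatorname{grad} f(x),\xi\rangle|\le\tfrac L2\|\xi\|^2\qquad\text{whenever }\|\xi\|\le\delta.$$

**(A2)** There are $\beta,c_1>0$ such that, for all $k$, $\|H_k\|\le\beta$, $\pi_k>0$, and

$$\pi_k\ge c_1\|g_k\|\min\big(\Delta_k,\|g_k\|/\|H_k\|\big). \tag{2}$$

The minimum in (2) is $\Delta_k$ if $H_k=0$. The requirement $\pi_k>0$ ensures that $\rho_k$ is defined, and it follows from (2) when $g_k\ne0$. The inequality in (A1) follows by integration from the radial Lipschitz condition of [2, Definition 5.1]. Our convergence proofs use (A1) only at the iterates.

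A *run* is an infinite execution of Algorithm 1 that satisfies (A2) for some $\beta$ and $c_1$. Given a run, we set

$$f_*=\lim_k f(x_k),\qquad t_k=f(x_k)-f_*,$$

so that $t_k$ is nonincreasing and tends to zero. The following conditions are assumed only where stated.

**(B)** There is $\theta_0>0$ such that $\|\eta_k\|=\Delta_k$ whenever $\Delta_k\le\theta_0\|g_k\|$.

**(S)** $\rho'>0$, and $x_{k+1}=x_k$ at every rejected iteration.

**(D)** There is $\sigma>0$ such that $\pi_k\ge\sigma\|g_k\|\|\eta_k\|$ for all $k$.

None of them restricts the move after an accepted step. Condition (S) is the classical treatment of rejected steps, and (D) is the strong descent condition on the model used in [3].

Exact subproblem solutions, Cauchy steps, and truncated CG steps [18] satisfy (2) with $c_1=\frac12$ [7]. They also satisfy (B) with $\theta_0=1/\beta$. Indeed, an interior exact solution has $H_k\eta_k=-g_k$, hence length at least $\|g_k\|/\beta$. An interior Cauchy step has length $\|g_k\|^3/\langle H_kg_k,g_k\rangle\ge\|g_k\|/\beta$. Truncated CG returns the Cauchy step when that step is on the boundary.

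By a *Newton run* we mean a run on $\mathbb R^d$ with $\bar\Delta=c=1$ in which $H_k$ is the Hessian of $f$ at $x_k$, $\eta_k$ minimizes $m_k$ over the trust region, and $x_{k+1}=x_k$ at rejected iterations. A Newton run satisfies (B), and it satisfies (S) if $\rho'>0$. For use in the examples, fix a $C^\infty$ function $\chi$ on $\mathbb R$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

**2.3. Basic estimates.** Let $\theta=\min\{1/\beta,\ c_1/(4(\beta+L))\}$, replaced by $\min(\theta,\theta_0)$ when (B) is assumed, and let

$$r(s)=\min(\theta s,\ \delta,\ \bar\Delta/2).$$

The next lemma collects standard facts.

**Lemma 2.1.** *Every run has the following properties.*

(i) *If $\Delta_k\le r(\|g_k\|)$, then $\rho_k>\frac34$. If (B) holds as well, then $\|\eta_k\|=\Delta_k$ and $\Delta_{k+1}=2\Delta_k$.*

(ii) $\Delta_{k+1}\ge\min\big(\Delta_k,\ r(\|g_k\|)/4\big)$.

(iii) *If iteration $k$ is accepted, then $t_k-t_{k+1}\ge cc_1\rho_k\|g_k\|\min\big(\Delta_k,r(\|g_k\|)\big)$.*

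*Proof.* If $\Delta_k\le r(\|g_k\|)$, then $\pi_k\ge c_1\|g_k\|\Delta_k$ by (2). By (A1),

$$|\rho_k-1|=\frac{|m_k(\eta_k)-f(R_{x_k}(\eta_k))|}{\pi_k}\le\frac{(\beta+L)\Delta_k}{2c_1\|g_k\|}\le\frac18 .$$

This gives (i). The radius decreases only if $\rho_k<\frac14$, so (ii) follows from (i). Statement (iii) follows from (2) and $r(s)\le s/\beta$. ∎

## 3. The proportion of nearly stationary iterates

The lower density of a set $E$ of indices is $\liminf_{N\to\infty}\#(E\cap[0,N))/N$. When the limit exists, it is called the density.

**Theorem 3.1.** *Consider a run that satisfies (B). For every $\epsilon>0$ and all integers $0\le K<N$,*

$$\#\{K\le k<N:\|g_k\|<\epsilon\}\ \ge\ \frac13\left(N-K-\frac{64\,t_K}{cc_1\,\epsilon\, r(\epsilon)}-\Big|\log_2\frac{4\Delta_K}{r(\epsilon)}\Big|\right). \tag{3}$$

*Moreover, there is a set $E$ of lower density at least $\frac13$ such that*

$$\lim_{k\to\infty,\ k\in E}\sqrt k\,\|g_k\|=0.$$

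*Proof.* The idea is that an iteration with a large gradient either moves the radius toward a reference value or decreases $f$ by a fixed amount. Write $r=r(\epsilon)$ and $V_k=|\log_2(4\Delta_k/r)|$. We always have $V_{k+1}\le V_k+2$. An iteration with $\|g_k\|\ge\epsilon$ is of one of three types.

(a) $\Delta_k\le r/8$. By Lemma 2.1(i), $\Delta_{k+1}=2\Delta_k\le r/4$, so $V_{k+1}=V_k-1$.

(b) $\rho_k<\frac14$. By Lemma 2.1(i), $\Delta_k>r$. Hence $\Delta_{k+1}=\Delta_k/4>r/4$ and $V_{k+1}=V_k-2$.

(c) $\Delta_k>r/8$ and $\rho_k\ge\frac14$. Then $V_{k+1}\le V_k+1$, and Lemma 2.1(iii) gives $t_k-t_{k+1}\ge cc_1\epsilon r/32$.

Let $n$ be the left-hand side of (3), and let $P$ be the number of iterations of type (c) in $[K,N)$. Then $P\le32t_K/(cc_1\epsilon r)$ and

$$0\le V_N\le V_K+2n+P-(N-K-n-P).$$

This proves (3).

For $a>0$, let $E_a=\{k:\sqrt k\|g_k\|<a\}$. Apply (3) with $\epsilon=a/\sqrt N$ and $K$ fixed. Every index counted belongs to $E_a$. For large $N$ we have $r(\epsilon)=\theta\epsilon$, and the logarithmic term is $O(\log N)$. The lower density of $E_a$ is therefore at least

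$$\frac13-\frac{64\,t_K}{3cc_1\theta a^2}.$$

Letting $K\to\infty$ shows that it is at least $\frac13$.

Choose $N_1<N_2<\cdots$ such that $\#(E_{1/j}\cap[0,N))\ge(\frac13-\frac1j)N$ for all $N\ge N_j$. Let $E$ consist of the indices below $N_1$ and the sets $E_{1/j}\cap[N_j,N_{j+1})$, $j\ge1$. The sets $E_{1/j}$ decrease with $j$, so $E\cap[0,N)\supseteq E_{1/j}\cap[0,N)$ when $N_j\le N\le N_{j+1}$. Thus $E$ has both required properties. ∎

The next result shows that $\frac13$ cannot be increased, even if the rate is dropped. It also answers the question of [2].

**Theorem 3.2.** *There is a compactly supported $f\in C^\infty(\mathbb R)$ that admits, for every $\rho'\in[0,\frac14)$, a Newton run with $|g_k|=1$ on a set of indices of density $\frac23$. Along this set, the iterates converge to a nonstationary point.*

*Proof.* For $n\ge10$, put $b_n=2^{-n}4^{1-n}$ and $P_n(s)=2^{-n}(4-b_n^3s+s^4)$. Define

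$$f(x)=(x+3)\chi(x+3)+\sum_{n\ge10}\chi\big(8n^2(x-\tfrac1n)\big)\,P_n(x-\tfrac1n).$$

The terms have disjoint supports. The $j$th derivative of the $n$th term is $O(n^{2j}2^{-n})$, so $f$ is $C^\infty$. We have $f(x)=x+3$ on $[-4,-2]$. Since $2^{-n}<1/(8n^2)$, we also have $f(\frac1n+s)=P_n(s)$ for $|s|\le2^{-n}$.

The run consists of cycles $n=10,11,\dots$, where cycle $n$ starts at $1/n$ with radius $2^{-n}$. At this point $f'=-2^{-n}b_n^3$ and $f''=0$. For a radius $\Delta\le2^{-n}$, the exact step is therefore $\Delta$, and

$$\rho=1-(\Delta/b_n)^3.$$

The first $n$ iterations, with radii $2^{-n},\dots,b_n$, are rejected. The next one has radius $b_n/4$ and $\rho=63/64$. Its trial value exceeds $3\cdot2^{-n}$, so we may move to the point $-3+3\cdot2^{-n}$. The radius becomes $b_n/2$.

Now perform $2n-2$ iterations on the linear piece. Each has step $-\Delta$ and $\rho=1$, and doubles the radius. The final radius is $2^{2n-2}b_n/2=2^{-n-1}$, and the step lengths add up to less than $2^{-n-1}$. In all but the last of these iterations, we move to the trial point. The last trial value exceeds $\frac52 2^{-n}$, while $f(\frac1{n+1})=2\cdot2^{-n}$. We may therefore move to $1/(n+1)$, which starts the next cycle.

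Cycle $n$ has $3n-1$ iterations. Exactly $2n-2$ of them have $g_k=1$, and those iterates lie within $3\cdot2^{-n}$ of $-3$. The length of a cycle is negligible compared with the total length of the preceding ones, so the density is $\frac23$. ∎

Without (B), no positive proportion can be guaranteed. On reaching the linear piece in cycle $n$, insert $n^2$ iterations with step $-\Delta/2$. They satisfy (2) with $c_1=\frac12$, leave the radius unchanged, and decrease $f$ by $n^2b_n/4<2^{-n-1}$ in total. The cycle can be completed as before, and now $g_k=1$ on a set of density one.

## 4. Nonstationary limit points

For $v\in\mathbb R$, define

$$\lambda(v)=\lim_{t\downarrow0}\ \inf\left\{\frac{\|\operatorname{grad} f(x)\|}{f(x)-v}:\ v<f(x)<v+t\right\}\in[0,\infty], \tag{4}$$

with $\inf\emptyset=\infty$. To see why this quantity matters, note that the radius can shrink only to the order of a gradient norm that the run has met. A later successful step from a point with a large gradient decreases $f$ by an amount of the order of the radius. That decrease must fit into the remaining gap $t_k$.

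**4.1. A necessary and sufficient condition.**

**Theorem 4.1.** *If a run satisfies (S) or (D), and $\lambda(f_*)=\infty$, then $\|g_k\|\to0$.*

*Proof.* Suppose first that $t_K=0$ for some $K$. Accepted iterations decrease $f$ strictly, so all iterations $k\ge K$ are rejected. Then $\Delta_k\to0$, and $r(\|g_k\|)<\Delta_k$ for $k\ge K$ by Lemma 2.1(i). Hence $\|g_k\|\to0$.

Assume now that $t_k>0$ for all $k$. By (4),

$$\|g_k\|/t_k\to\infty,\qquad\text{and hence}\qquad r(\|g_k\|)/t_k\to\infty. \tag{5}$$

Given $A>0$, choose $K$ such that $r(\|g_k\|)\ge4At_k$ for $k\ge K$. Since $t_k$ is nonincreasing, Lemma 2.1(ii) and induction give $\Delta_k\ge\min(\Delta_K,At_k)$ for $k\ge K$. The minimum equals $At_k$ for large $k$. As $A$ is arbitrary, $\Delta_k/t_k\to\infty$. At accepted iterations, Lemma 2.1(iii) gives

$$\rho_k\|g_k\|\le\frac{t_k}{cc_1\min(\Delta_k,r(\|g_k\|))}, \tag{6}$$

and we have shown that the right-hand side tends to zero.

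Suppose that (S) holds. Infinitely many iterations are accepted, since otherwise $t_k$ would eventually vanish. By (6) and $\rho'>0$, the gradient tends to zero along them. Every other iterate coincides with the iterate of the next accepted iteration, so $\|g_k\|\to0$.

Suppose that (D) holds. By (6), it remains to treat the iterations with $\rho_k<\frac14$, and we may assume that there are infinitely many. If $\Delta_{k+1}>\Delta_k$, then $\rho_k>\frac34$ and $\|\eta_k\|=\Delta_k$. Thus $t_k\ge\frac34c\sigma\|g_k\|\Delta_k$, and

$$\Delta_{k+1}\le\frac{8\,t_k}{3c\sigma\|g_k\|}.$$

By (5), for each $\epsilon>0$ we therefore have $\Delta_{k+1}\le\max(\Delta_k,\epsilon)$ for all large $k$. The radius is divided by four infinitely often, so it eventually enters $(0,\epsilon]$ and stays there. Hence $\Delta_k\to0$. Since $r(\|g_k\|)<\Delta_k$ whenever $\rho_k<\frac14$, the proof is complete. ∎

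The converse uses two observations. First, let $p$ be nonstationary, with $v=f(p)$ and $G=\|\operatorname{grad} f(p)\|$. On a curve that leaves $p$ in the direction of the gradient we find, for all small $s>0$, points $p(s)$ with

$$f(p(s))=v+s,\qquad G/2\le\|\operatorname{grad} f(p(s))\|\le2G,\qquad \lim_{s\downarrow0}p(s)=p. \tag{7}$$

Second, consider an iteration with gradient $g$, where $\gamma=\|g\|>0$, with radius $\Delta\le\delta$, and with $H=-h\,\mathrm{id}$, where $h\ge0$. The exact step is $-\Delta g/\gamma$, and $\pi=\gamma\Delta+h\Delta^2/2$. Such steps satisfy (2), (B), and (D). By (A1), the decrease at the trial point differs from $\gamma\Delta$ by at most $L\Delta^2/2$. Consequently,

$$h>0\quad\Longrightarrow\quad\rho\le(2\gamma/\Delta+L)/h, \tag{8}$$

$$h=0,\ \Delta\le\gamma/(4L)\quad\Longrightarrow\quad\rho\ge\tfrac78\ \text{ and }\ \rho\pi\le2\gamma\Delta. \tag{9}$$

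**Theorem 4.2.** *Let $p$ be a nonstationary point with $\lambda(f(p))<\infty$. For every $\rho'\in(0,\frac14)$ and $\bar\Delta>0$, there is a run that has $p$ as a limit point. It can be chosen with $c=1$, with exact subproblem solutions, and satisfying (B), (S), and (D).*

*Proof.* Let $v=f(p)$ and $A=\lambda(v)+2$. We first show that there are points $z$, with $f(z)-v$ positive and arbitrarily small, such that

$$0<\|\operatorname{grad} f(z)\|\le A\,(f(z)-v). \tag{10}$$

Definition (4) supplies points that satisfy the upper bound. Suppose that such a point $z$ is stationary, and put $t=f(z)-v$. Consider the open set

$$U=\{x:|f(x)-f(z)|<t/2,\ \|\operatorname{grad} f(x)\|<t\}.$$

If the gradient vanished throughout $U$, then the stationary points with value $f(z)$ would form a nonempty open and closed subset of $M$ that omits $p$. This contradicts connectedness. So $U$ contains a nonstationary point, and that point satisfies (10) because $A\ge2$.

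Choose points $z_n$ satisfying (10) whose gaps $s_n=f(z_n)-v$ obey $s_{n+1}\le s_n/4$. Set

$$a=\min\Big(\frac1{4L},\frac1{32AG}\Big),\qquad h=\frac{2/a+L}{\rho'}.$$

Take $s_0$ so small that (7) holds on $(0,s_0]$ and

$$4aA^2s_0\le1,\qquad 2aAs_0\le\min\big(G/(8L),\ \delta/2\big).$$

Start at $z_0$ with a radius at most $\delta$.

Suppose that the run has reached $z_n$ with a radius at most $\delta$, and let $\gamma=\|\operatorname{grad} f(z_n)\|$. While $\Delta>a\gamma$, use $H=-h\,\mathrm{id}$. By (8), these iterations are rejected, and we stay at $z_n$. Once $\Delta\le a\gamma$, use $H=0$. By (9), this iteration is accepted, and the decrease at its trial point is at most $2a\gamma^2\le2aA^2s_n^2\le s_n/2$. We may therefore move to $p(s_n/2)$.

The new radius $\Delta'$ is at most $2aAs_n$. Use $H=0$ again. By (7) and (9), the iteration is accepted, and the decrease at its trial point is at most $4G\Delta'\le s_n/4$. The trial value is thus at least $v+s_n/4\ge f(z_{n+1})$. We may move to $z_{n+1}$, with a radius at most $2\Delta'\le\delta$.

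The resulting run has $\|H_k\|\le h$ and visits the points $p(s_n/2)$, which converge to $p$. ∎

Every limit point $p$ of a run satisfies $f(p)=f_*$. The two theorems therefore combine as follows.

**Corollary 4.3.** *A nonstationary point $p$ is a limit point of some run satisfying (S) if and only if $\lambda(f(p))<\infty$. If $f$ has compact sublevel sets, then $\|g_k\|\to0$ for all runs satisfying (S) if and only if $\lambda(f(p))=\infty$ for every nonstationary $p$. Both statements remain true with (D) in place of (S).*

In this corollary the runs range over all bounded sequences of model Hessians, as in [2]. The bound $\beta$ is not prescribed.

**4.2. Moves at rejected iterations.** If neither (S) nor (D) is imposed, analyticity of $f$ does not suffice.

**Proposition 4.4.** *Let $f$ be $C^2$, and let $q$ be a stationary point at which the Hessian has both a positive and a negative eigenvalue. Let $p$ be a nonstationary point with $f(p)=f(q)$. For every $\rho'\in(0,\frac14)$ and $\bar\Delta>0$, there is a run with $c=1$ that satisfies (B) and (1) and whose limit points are exactly $p$ and $q$.*

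*Proof.* Let $v=f(q)$. Since $q$ is stationary,

$$f(R_q(\xi))=v+\tfrac12\langle\operatorname{Hess}f(q)\xi,\xi\rangle+o(\|\xi\|^2).$$

Fix $D>0$, with $4D\le\min(\delta,\bar\Delta)$, such that $f\circ R_q$ takes values above and below $v$ on each of the spheres of radii $D$ and $2D$. These spheres are connected because $d\ge2$. By continuity, there is $a>0$ such that, for all $z$ near $q$, the function $f\circ R_z$ takes every value in $[v-a,v+a]$ on each of the corresponding spheres of $T_zM$.

Let $z(s)$ be the geodesic that leaves $q$ along a unit eigenvector with eigenvalue $\alpha>0$. At $z(s)$, write $t=f(z(s))-v$ and $g=\operatorname{grad} f(z(s))$. Then $t\sim\alpha s^2/2$ and $\|g\|\sim\alpha s$. With $A=3\alpha$, we thus have $0<\|g\|^2\le At$ for small $s>0$.

For $\Delta\in\{D,2D\}$, choose $\eta$ with $\|\eta\|=\Delta$ and trial value $v+t/2$. Define $H$ by

$$H\eta=-\frac{t+2\langle g,\eta\rangle}{\Delta^2}\,\eta,\qquad H=A\,\mathrm{id}\ \text{ on }\eta^\perp.$$

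For small $s$, we have $\|H\|=A$ and $\pi=t/2\ge\|g\|^2/(2\|H\|)$. Hence (2) holds with $c_1=\frac12$. Also $\rho=1$, so the radius doubles.

Start at a point $z(s)$ with $s$ small and radius $D$. Perform the iteration just described, and move to a point $z(s')$, $0<s'<s$, whose cost is below the trial value. Perform it again with radius $2D$, and move to a point $p(s'')$ from (7) whose cost is below the new trial value. There the radius is $4D$. Take $H=-h\,\mathrm{id}$ with $h=(G/D+L)/\rho'$. By (8), the iteration is rejected, and the radius returns to $D$. Step 4 now permits a move to a point $z(s''')$, $0<s'''<s'$, of lower cost. Repeat this cycle.

The gap $f(x_k)-v$ is at least halved in each cycle, so the limit points are $p$ and $q$. All steps lie on the boundary, which gives (B). They have length at least $D$, while the iterates stay in a bounded set, which gives (1). ∎

For example, take the Rayleigh quotient of $\operatorname{diag}(-1,0,1)$ on the unit sphere, with $R_x(\xi)=(x+\xi)/\|x+\xi\|$, $q=(0,1,0)$, and $p=(1,0,1)/\sqrt2$. All stated hypotheses of [2, Theorem 5.3] hold, but its conclusion fails. The classical argument behind that theorem charges every move to a decrease in $f$, and it applies once (S) is added.

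## 5. Acceleration steps of limited length

We return to general cost functions and replace (1) by

$$\operatorname{dist}(x_k,x_{k+1})\le\omega(\|\eta_k\|)\qquad\text{for all }k, \tag{11}$$

where $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing. The next theorem covers $\omega(s)=s^\alpha$ for every $\alpha>0$, and even moduli equal to $(\log(1/s))^{-2}$ near zero.

**Theorem 5.1.** *Suppose that $\|\operatorname{grad} f\|$ is uniformly continuous and that $\int_0^1\omega(s)s^{-1}ds<\infty$. Then $\|g_k\|\to0$ for every run that satisfies (B), (S), and (11).*

*Proof.* Suppose that $\|g_k\|\ge2\epsilon>0$ for infinitely many $k$. By (S) and Lemma 2.1(i), the run stays at such a point until a step is accepted, and this happens after finitely many iterations. So there are arbitrarily large accepted $k$ with $\|g_k\|\ge2\epsilon$. Take one so large that

$$u:=\frac{t_k}{cc_1\rho'\epsilon}\le\frac{r(\epsilon)}2 .$$

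Let $l>k$ be the first index with $\|g_l\|<\epsilon$. It exists by Theorem 3.1.

If $j\in[k,l)$ is accepted, Lemma 2.1(iii) gives $\min(\Delta_j,r(\epsilon))\le u$, and hence $\Delta_j\le u$. By Lemma 2.1(i), $\Delta_{j+1}=2\Delta_j\le r(\epsilon)$, so iteration $j+1$ is accepted too if $j+1<l$. By induction, the radius doubles throughout $[k,l)$, and $\Delta_{l-1}\le u$. Therefore

$$\operatorname{dist}(x_k,x_l)\le\sum_{i\ge0}\omega(2^{-i}u)\le\frac1{\ln2}\int_0^{2u}\frac{\omega(s)}s\,ds .$$

The right-hand side tends to zero as $k\to\infty$, while $\|g_k\|-\|g_l\|>\epsilon$. This contradicts uniform continuity. ∎

**Theorem 5.2.** *Let $\omega$ be continuous, concave, and nondecreasing, with $\omega(0)=0$ and $\int_0^1\omega(s)s^{-1}ds=\infty$. There is a compactly supported $f\in C^\infty(\mathbb R^2)$ that admits, for every $\rho'\in[0,\frac14)$, a Newton run satisfying (11) with $\|g_k\|=1$ for infinitely many $k$.*

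*Proof.* We make the radius collapse at each of a sequence of points $z_n$. The run then travels along a descending curve into a steep region and on to $z_{n+1}$, before the radius has recovered. The hypotheses on $\omega$ imply

$$\sum_{j\ge0}\omega(2^{-j})=\infty,\qquad\lim_{s\downarrow0}\omega(s)/s=\infty. \tag{12}$$

For the second statement, note that $\omega(s)/s$ is nonincreasing by concavity and is not integrable on $(0,1)$.

*Step 1: a base function and descending curves.* Let

$$e(y)=\int_0^y \exp(-1/s)\sin^2(\pi/s)\,ds\quad(y>0),\qquad e(y)=0\quad(y\le0).$$

This function is $C^\infty$. On $(0,\infty)$ we have $e(y)\le y$, and $e'>0$ except at the points $y_n=1/n$, $n\ge1$, where $e'=e''=0<e'''$. Choose $a_n>0$ and disjoint intervals $I_n=[y_n-w_n,y_n+w_n]\subset(0,2)$ on which $8a_n\le e'''\le10a_n$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $F$ be a smooth, compactly supported function with

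$$F(u,y)=(1-\zeta(u))\,e(y)+\zeta(u)\,y\qquad\text{on }[-4,4]^2 .$$

Put $z_n=(-1,y_n)$ and $v_n=e(y_n)$.

For $u\in[-1,2]$ and $v\in(v_{n+1},v_n)$, the equation $F(u,y)=v$ has a unique solution $Y(u,v)$ in $(0,y_n)$. At this solution $\partial_yF>0$, because either $\zeta(u)>0$ or $Y\in(y_{n+1},y_n)$. Hence $Y$ is smooth. Choose a smooth $U:[v_{n+1},v_n]\to[-1,2]$ that equals $-1$ near both endpoints and attains the value $2$. Traverse the curve $(U(v),Y(U(v),v))$ with $v$ decreasing, add its endpoints, and parametrize it by arc length.

We obtain a curve $\Gamma_n:[0,\ell_n]\to\mathbb R^2$ from $z_n$ to $z_{n+1}$, with $\ell_n\ge6$. It runs vertically downward near both ends, meets the line $u=2$, and satisfies $(F\circ\Gamma_n)'<0$ on $(0,\ell_n)$.

*Step 2: the induction.* We construct $f_0=F$ and $f_n=f_{n-1}+P_n$. Here $P_n$ is smooth, $\|P_n\|_{C^{n+2}}\le2^{-n}$, and $P_n$ is supported in a closed square $Q_n\subset(-2,0)\times I_n$. The Hessians of all $f_n$ then have a common bound $\beta$. Lemma 2.1(i), which concerns a single iteration, thus applies to Newton iterations for all $f_n$ with the same function $r$.

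Assume that a finite Newton run for $f_{n-1}$, satisfying (11), has just arrived at $z_n$ with a radius $D\le w_n$ that is a power of two. For $n=1$, we start there. All earlier iterates have larger cost and so differ from $z_n$. Choose $\epsilon>0$ so small that:

- $4\epsilon\le\min(w_n,w_{n+1})$;
- $\Gamma_n$ is vertical on $[0,4\epsilon]$ and on $[\ell_n-4\epsilon,\ell_n]$;
- the square $Q_n=z_n+[-2\epsilon,2\epsilon]^2$ contains no earlier iterate, and no earlier trial point other than possibly $z_n$.

Write $a=a_n$. For $b=4^{-m}D$, with a large integer $m$ to be fixed last, set

$$P_n(u,y)=-ab^2(y-y_n)\,\chi\Big(\frac{u+1}\epsilon\Big)\chi\Big(\frac{y-y_n}\epsilon\Big).$$

Since $P_n(z_n)=0$, the run constructed so far is also a Newton run for $f_n$. On $Q_1\cup\dots\cup Q_n$ we have $F\ge F(\Gamma_n(2\epsilon))$. Hence $f_n=F$ near $\Gamma_n(s)$ for every $s>2\epsilon$.

Near the segment $\{-1\}\times I_n$, the function $f_n$ does not depend on $u$. For small $b$, the required bound on $P_n$ holds, $2b\le\epsilon$, and $\psi(s)=f_n(-1,y_n+s)$ satisfies

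$$\psi(0)=v_n,\quad\psi'(0)=-ab^2,\quad\psi''(0)=0,\quad6a\le\psi'''\le12a\ \text{ on }[-w_n,w_n]. \tag{13}$$

*Step 3: collapse of the radius.* At $z_n$, the exact step for a radius $\Delta\le D$ is $(0,\Delta)$. By (13),

$$1-2(\Delta/b)^2\le\rho\le1-(\Delta/b)^2 .$$

The iterations with radii $D,D/4,\dots,b$ are rejected. The next one has radius $b/4$ and $\rho\ge\frac78$. Its trial value is at least $v_n-ab^3/4$, whereas $\psi(-2b)\le v_n-6ab^3$. We move to $\Gamma_n(2b)$, and the radius becomes $b/2$. For small $b$ this respects (11), because $2b\le\omega(b/4)$ by (12).

*Step 4: admissible moves along the curve.* We claim that there are $C\ge4$ and $\tau>0$, independent of $b$, with the following property. Suppose that

$$2b\le s<s'\le\ell_n,\qquad\Delta\le\tau,\qquad C\Delta\le s'-s\le\epsilon .$$

Then the Newton iteration for $f_n$ at $\Gamma_n(s)$ with radius $\Delta$ has $\|\eta\|=\Delta$, $\rho>\frac34$, and trial value at least $f_n(\Gamma_n(s'))$. There are three cases.

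If $s\le3\epsilon$, we use that $\psi'>0$ and $\psi''<0$ on $[-4\epsilon,-2b]$, by (13). The exact step is $(0,-\Delta)$, and $\rho\ge1$ because $\psi'''>0$. The trial point is $\Gamma_n(s+\Delta)$, and $f_n\circ\Gamma_n$ decreases on $[s,s']$. The claim follows.

If $s\ge\ell_n-4\epsilon$, put $\bar s=\ell_n-s\ge4\Delta$. At $y_{n+1}+\bar s$ we have $e'\ge4a_{n+1}\bar s^2$ and $0<e''\le10a_{n+1}\bar s$, so $e'/e''>\Delta$. The exact step is again $(0,-\Delta)$, and the same reasoning applies, using $e'''>0$.

Otherwise, $s$ and $s'$ lie in $[3\epsilon,\ell_n-3\epsilon]$. On this interval $(F\circ\Gamma_n)'\le-\nu$ and $\nu\le\|\operatorname{grad} F(\Gamma_n)\|\le G$, for some $\nu,G>0$ independent of $b$. Take $\tau\le r(\nu)$. Lemma 2.1(i) then gives $\|\eta\|=\Delta$ and $\rho>\frac34$. The decrease at the trial point is at most $(G+\beta)\Delta$, and the decrease at $\Gamma_n(s')$ is at least $\nu C\Delta$. It suffices to take $C=\max(4,(G+\beta)/\nu)$.

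*Step 5: the trip to $z_{n+1}$.* Using (12), decrease $\tau$ so that $2C\tau\le1$, $2\tau\le w_{n+1}$, and $C\Delta\le\omega(\Delta)\le\epsilon$ for all $\Delta\le\tau$. Let $D_i=2^ib/2$ for $0\le i<N$, where $N$ is maximal with $D_{N-1}\le\tau$. These are all the powers of two in $[b/2,\tau]$. By (12), we can now fix $b$ so small that

$$\sum_{i<N}CD_i\le1\le\ell_n-2b\le\sum_{i<N}\omega(D_i).$$

Hence there are $2b=s_0<\dots<s_N=\ell_n$ with $CD_i\le s_{i+1}-s_i\le\omega(D_i)$. By Step 4, the points $\Gamma_n(s_i)$, with radii $D_i$, continue the Newton run and respect (11). The run arrives at $z_{n+1}$ with radius $2D_{N-1}\le w_{n+1}$, which completes the induction. Since $s_{i+1}-s_i<1$ and $\Gamma_n$ meets the line $u=2$, one of these iterates has $u>1$. The gradient there is $(0,1)$.

Finally, $f=F+\sum_nP_n$ is $C^\infty$ and compactly supported. No perturbation changes a value or derivative used in an earlier iteration. The infinite sequence is therefore a Newton run for $f$. Every ratio $\rho_k$ is either nonpositive or greater than $\frac34$, so the construction works for all $\rho'\in[0,\frac14)$. ∎

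## 6. Applications

**6.1. Kurdyka–Łojasiewicz and convex functions.** A function $f$ has the Kurdyka–Łojasiewicz (KL) property if every point $q$ has a neighborhood on which

$$\varphi'(f(x)-f(q))\,\|\operatorname{grad} f(x)\|\ge1\qquad\text{whenever }0<f(x)-f(q)<\bar t. \tag{14}$$

Here $\bar t>0$ and $\varphi$ may depend on $q$. The function $\varphi$ is continuous and concave on $[0,\bar t)$, vanishes at $0$, and is $C^1$ with $\varphi'>0$ on $(0,\bar t)$. Real-analytic functions have this property by Łojasiewicz's gradient inequality, and so do $C^1$ functions definable in an o-minimal structure [12].

**Proposition 6.1.** *Let $f$ have the KL property and compact sublevel sets. Then $\|g_k\|\to0$ for every run satisfying (S), and $\sum_k\|g_k\|<\infty$ for every run satisfying (D).*

*Proof.* Cover the compact set $\{f=f_*\}$ by finitely many neighborhoods as in (14), and let $\varphi$ be the sum of the corresponding functions. By compactness of the sublevel sets, $\varphi'(t)\|\operatorname{grad} f(x)\|\ge1$ whenever $t=f(x)-f_*$ is positive and small enough. Concavity gives $t\varphi'(t)\le\varphi(t)$, which tends to zero with $t$. Hence $\lambda(f_*)=\infty$, and Theorem 4.1 gives $\|g_k\|\to0$ in both cases.

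Assume (D). For large $k$ we have $r(\|g_k\|)=\theta\|g_k\|$, and thus

$$\|g_k\|<\Delta_k/\theta\qquad\text{if }\rho_k<\tfrac14. \tag{15}$$

If some $t_k$ vanishes, all later iterations are rejected, and (15) gives summability. Otherwise, put $\psi_k=1/\varphi'(t_k)$. From some index $K$ on, $\psi_k$ is nonincreasing and $r(\|g_k\|)=\theta\|g_k\|\ge\theta\psi_k$. Lemma 2.1(ii) gives $\Delta_k\ge a\psi_k$ for $k\ge K$, where $a=\min(\Delta_K/\psi_K,\theta/4)$. If $k\ge K$ and $\rho_k\ge\frac14$, then concavity, Lemma 2.1(iii), and (D) yield

$$\varphi(t_k)-\varphi(t_{k+1})\ge\frac{t_k-t_{k+1}}{\psi_k}\ge\frac c4\max\big(c_1a\|g_k\|,\ \sigma\|\eta_k\|\big).$$

So both $\|g_k\|$ and $\|\eta_k\|$ are summable over these iterations. At each of them, $\Delta_{k+1}-\Delta_k\le\|\eta_k\|$. At every iteration with $\rho_k<\frac14$, we have $\Delta_{k+1}-\Delta_k=-\frac34\Delta_k$. Since the radii are positive, $\Delta_k$ is summable over the latter iterations. Now apply (15). ∎

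The condition $\lambda=\infty$ also holds for functions without the KL property. Let $f$ be convex on $\mathbb R^d$ with compact sublevel sets, and let $f(x)>v\ge\min f$. Then

$$f(x)-v\le\|\operatorname{grad} f(x)\|\operatorname{dist}(x,\{f\le v\}).$$

The distance tends to zero as $f(x)\downarrow v$, so $\lambda(v)=\infty$ and Theorem 4.1 applies. Such functions can fail the KL property even when they are $C^2$ [4].

**6.2. Truncated CG and eigenvalue methods.** Condition (D) can be enforced through the inner stopping rule.

**Proposition 6.2.** *Fix $\kappa\in(0,1)$. Let $\eta_k$ be computed by unpreconditioned truncated CG, started at zero and stopped at the latest when the residual norm is at most $\kappa\|g_k\|$. Then (D) holds with $\sigma=\kappa/(2\sqrt d)$.*

*Proof.* Write $\eta_k=\sum_j\tau_jp_j$, where $p_j$ are the search directions used and $q_j$ the corresponding residuals, with $q_0=g_k$. The residuals are mutually orthogonal, so there are at most $d$ of them, and their norms exceed $\kappa\|g_k\|$. The CG recurrence gives the classical identity

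$$p_j=-\|q_j\|^2\sum_{i\le j}q_i/\|q_i\|^2.$$

Therefore $\langle q_j,p_j\rangle=-\|q_j\|^2$ and $\|p_j\|\le\sqrt d\,\|q_j\|^2/(\kappa\|g_k\|)$. Each inner step, truncated or not, has $\tau_j\ge0$ and $\tau_j\langle H_kp_j,p_j\rangle\le\|q_j\|^2$. It thus decreases the model by at least

$$\tfrac12\tau_j\|q_j\|^2\ge\frac{\kappa\|g_k\|}{2\sqrt d}\,\|\tau_jp_j\|.$$

Sum over $j$ and use the triangle inequality. ∎

The Rayleigh quotient of a symmetric matrix $A$ is analytic on the unit sphere, and it satisfies (A1) for the retraction by normalization. Consider a run with steps as in Proposition 6.2. By Proposition 6.1,

$$\sum_k\|Ax_k-(x_k^TAx_k)x_k\|<\infty,$$

whatever acceleration is used, at accepted and rejected iterations alike. For other steps satisfying (2), including truncated CG with a superlinear stopping rule, the residuals tend to zero provided that (S) holds.

**6.3. Subspace acceleration.** Exact minimization over a subspace that contains $\eta_k$, as in [2, section 7], needs neither the condition on $\lambda$ nor (11). The reason is that it contains a line search.

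**Proposition 6.3.** *Suppose that a run satisfies (S) and that $f(x_{k+1})\le\inf_{s\in\mathbb R}f(R_{x_k}(s\eta_k))$ at every accepted iteration. Then $\|g_k\|\to0$.*

*Proof.* Let $k$ be accepted, with $\|g_k\|\ge\epsilon$, and write $r=r(\epsilon)$. If $\Delta_k>r$, Lemma 2.1(iii) gives $t_k-t_{k+1}\ge cc_1\rho'\epsilon r$. If $\Delta_k\le r$, then

$$-\langle g_k,\eta_k\rangle\ge\pi_k-\tfrac12\beta\Delta_k^2\ge\tfrac12c_1\epsilon\|\eta_k\|.$$

Applying (A1) to $r\eta_k/\|\eta_k\|$ gives $t_k-t_{k+1}\ge\frac12c_1\epsilon r-\frac12Lr^2\ge\frac14c_1\epsilon r$. So only finitely many accepted iterations have $\|g_k\|\ge\epsilon$. By (S) and Lemma 2.1(i), every rejected iteration with $\|g_k\|\ge\epsilon$ is eventually followed by an accepted one at the same point. Hence there are finitely many of those as well. ∎

## 7. Concluding remarks

Acceleration can destroy convergence of the whole gradient sequence by carrying a small radius from a flat region to a steep one. For solvers satisfying (B), this affects asymptotically at most two thirds of the iterations. Under (S) or (D), it can produce a nonstationary limit point $p$ exactly when $\lambda(f(p))<\infty$. Under (B) and (S), with a uniformly continuous gradient norm, a concave bound on the length of the moves excludes it for all cost functions exactly when the bound satisfies the Dini condition.

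The examples of Theorems 3.2 and 5.2 use exact Hessians, whereas Theorem 4.2 and Proposition 4.4 use the freedom to choose any bounded model Hessians. We have not determined the necessary and sufficient condition on $f$ when only Newton runs are allowed. For such runs with $\rho'>0$, Theorem 4.1 gives a sufficient condition, and Theorem 3.2 shows that smoothness alone is not enough.

## REFERENCES

[1] P.-A. Absil, C. G. Baker, and K. A. Gallivan, *Trust-region methods on Riemannian manifolds*, Found. Comput. Math., 7 (2007), pp. 303–330.

[2] P.-A. Absil and K. A. Gallivan, *Accelerated line-search and trust-region methods*, SIAM J. Numer. Anal., 47 (2009), pp. 997–1018.

[3] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[4] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, *Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc., 362 (2010), pp. 3319–3363.

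[5] N. Boumal, P.-A. Absil, and C. Cartis, *Global rates of convergence for nonconvex optimization on manifolds*, IMA J. Numer. Anal., 39 (2019), pp. 1–33.

[6] C. Cartis and K. Scheinberg, *Global convergence rate analysis of unconstrained optimization methods based on probabilistic models*, Math. Program., 169 (2018), pp. 337–375.

[7] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[8] A. R. Conn, L. N. Vicente, and C. Visweswariah, *Two-step algorithms for nonlinear optimization with structured applications*, SIAM J. Optim., 9 (1999), pp. 924–947.

[9] F. E. Curtis, Z. Lubberts, and D. P. Robinson, *Concise complexity analyses for trust region methods*, Optim. Lett., 12 (2018), pp. 1713–1724.

[10] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic descent*, SIAM J. Optim., 25 (2015), pp. 1515–1541.

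[11] S. Gratton, C.-K. Sim, and Ph. L. Toint, *Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $\mathcal O(\epsilon^{-2})$*, preprint, arXiv:2408.09124, 2024.

[12] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier (Grenoble), 48 (1998), pp. 769–783.

[13] E. Levin, J. Kileel, and N. Boumal, *Finding stationary points on bounded-rank matrices: A geometric hurdle and a smooth remedy*, Math. Program., 199 (2023), pp. 831–864.

[14] D. Noll and A. Rondepierre, *Convergence of linesearch and trust-region methods using the Kurdyka–Łojasiewicz inequality*, in Computational and Analytical Mathematics, Springer, New York, 2013.

[15] M. J. D. Powell, *On the global convergence of trust region algorithms for unconstrained minimization*, Math. Programming, 29 (1984), pp. 297–303.

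[16] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part I: First-order convergence and complexity*, preprint, arXiv:2606.30202, 2026.

[17] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part II: Second-order convergence and asymptotic radius behaviour*, preprint, arXiv:2610.26137, 2026.

[18] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983), pp. 626–637.

[19] Y. Yuan, *An example of non-convergence of trust region algorithms*, in Advances in Nonlinear Programming, Y. Yuan, ed., Kluwer, Dordrecht, 1998, pp. 205–215.
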